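# Limits of Mechanism Sparsity for Latent Markov Chains: Reversed Edges, Exact Equivalence Classes and Spuriously Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lachapelle et al. (2026) proved that sparse temporal dependencies identify latent factors nonparametrically. Their *sufficient influence* assumption excludes ordinary Markov chains, because it ties the past state to the present one. This work shows that the restriction cannot be lifted, even if sufficient influence is required in every element-wise parametrization. For every tree on $d$ vertices, we construct one observed process with $d$ mutually entangled Markov models, one for each choice of root. All have conditionally independent factors and satisfy sufficient influence and the graphical criterion for complete disentanglement, yet they disagree on the direction of temporal edges. We prove that there are *exactly* $d$ representations, so sparsity regularization selects a centroid of the tree whatever the true root is. We also construct a ground truth with $d(d+1)/2$ edges that has an entangled exact fit with $4d-6$ edges. This gap is optimal up to a constant factor.

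**Keywords:** causal representation learning, disentanglement, mechanism sparsity, non-identifiability, Matsumoto–Yor property

## 1 Introduction

Causal representation learning seeks latent variables, and the graph relating them, from a nonlinear mixture. *Mechanism sparsity* addresses the identifiability problem by preferring the sparsest graph that explains the data. Theorem 3 of Lachapelle et al. (2026) justifies this principle for temporal graphs without parametric assumptions. It requires the cross Hessian of the log transition density to span all matrices supported on the graph.

That span must be attained while the past state is held *equal* to the present state. The variation must therefore come from elsewhere, such as auxiliary variables or longer memory, and homogeneous Markov chains are excluded (their Remark 7). Their Theorem 5 covers Markov chains, but only when both models lie in the same exponential family with a scalar sufficient statistic. Since the two states are tied at a single step of the proof, one might expect the restriction to be technical. We show that it is not.

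**A minimal example.** Take two positive factors $(u_1,u_2)$ and put
$$\hat u_1=u_1+\frac1{u_2},\qquad \hat u_2=\frac{u_1u_2^2}{1+u_1u_2},\qquad \lambda_1=1+\frac1{u_1},\qquad \lambda_2=1+\frac1{\hat u_2}.$$
Draw the next values of $u_1$ and $u_2$ independently, with densities proportional to $ue^{-\lambda_1u}$ and $ue^{-\lambda_2u-\lambda_1/u}$. The graph consists of two self-loops and the edge $1\to2$. The next values of $\hat u_2$ and $\hat u_1$ are then also independent, with densities proportional to $ue^{-\lambda_2u}$ and $ue^{-\lambda_1u-\lambda_2/u}$. The entangled coordinates thus follow the same dynamics with the edge $2\to1$.

| | True graph | Sufficient influence | Conclusion |
|---|---|---|---|
| **Thm. 1** | Ancestor relation of any rooted tree | Ass. 2 | Every vertex can be made the root |
| **Thm. 2** | Same | Ass. 2 | There is no other representation |
| **Thm. 3** | Triangular, $d(d+1)/2$ edges | Ass. 2 | Entangled fit with $4d-6$ edges |
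| **Prop. 3** | Triangular | Exponential family version | Entangled fit with as many edges |

*Table 1: Summary of the results.*

**Summary of contributions:**

1. We formulate a coordinate-free sufficient influence assumption for Markov chains, which rules out all quasi-linear entanglement (Proposition 1).
2. We show that it identifies neither the factors nor the direction of edges (Theorem 1).
3. We determine the full nonparametric equivalence class of these examples, and hence the output of sparsity regularization (Theorem 2 and Corollary 1).
4. We find the largest possible ratio between true and learned edge counts, up to a constant factor (Theorem 3).
5. We show that the exponential family theorem needs its restriction on the *learned* model (Proposition 3).

The independence property behind the construction is due to Matsumoto and Yor (2001) and, on trees, to Massam and Wesołowski (2004). The dynamics, their sufficient influence and the classification of representations are the contributions of this work.

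**Overview.** Section 2 gives the setting. Section 3 states and proves the main results, with one rigidity argument deferred to Appendix A. Section 4 treats exponential families, and Section 5 reviews related work.

**Notation.** Throughout, $d\ge2$ and $[d]=\{1,\dots,d\}$. The vectors $e_i$ form the standard basis. Exponentials and logarithms of vectors act element-wise. A graph $G$ is identified with its adjacency matrix, and $(i,j)\in G$ denotes an edge from factor $j$ to factor $i$. The number of edges is $\|G\|_0$, and $\mathbb R^{d\times d}_G$ is the space of matrices supported on $G$.

## 2 Problem Setting & Sufficient Influence

### 2.1 Latent Models and Observational Equivalence

We use the setting of Lachapelle et al. (2026, Assumptions 1–4) without auxiliary variables. We observe $x^t=f(z^t)+n^t$ for $t\le T$, where $T\ge2$ and $n^t$ is independent Gaussian noise of known, possibly zero, variance.

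A *model* is a triple $\theta=(f,p,G)$. The decoder $f$ is a diffeomorphism from $\mathbb R^d$ onto a closed image. At every time, including $t=1$,
$$p(z^t\mid z^{<t})=\prod_i p(z_i^t\mid z^{<t}_{\mathrm{Pa}_i}),$$
where the factors are positive and $C^2$, and $\mathrm{Pa}_i$ is the set of parents of $i$ in $G$. A model is *Markov* if it uses a single kernel $p(y\mid z)$ from the previous state $z$ to the next state $y$. Our ground-truth models are Markov. Learned models need not be.

Two models are *observationally equivalent*, written $\theta\sim_{\rm obs}\hat\theta$, if they give the observations the same law. By Proposition 2 of Lachapelle et al. (2026), their decoders then have the same image, and the *entanglement map* $v=f^{-1}\circ\hat f$ satisfies, at $t=2$,
$$\hat p(y\mid z)=p(v(y)\mid v(z))\,|\det Dv(y)|. \tag{1}$$
Let $H_{ij}(y,z)=\partial^2\log p(y\mid z)/\partial y_i\partial z_j$. Differentiating the logarithm of (1) in $z$ and then in $y$ gives
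$$\hat H(y,z)=Dv(y)^\top H(v(y),v(z))\,Dv(z). \tag{2}$$
The matrices $H$ and $\hat H$ are supported on $G$ and $\hat G$. We call $v$ *disentangled* if it is a permutation composed with an element-wise map.

Call a graph *oriented* if it has all self-loops and no 2-cycles. Oriented graphs satisfy the graphical criterion for complete disentanglement (Lachapelle et al., 2026, Propositions 7 and 8). For such a graph, their Theorem 3 has two conclusions under their sufficient influence assumption:

- Every equivalent model has $\hat G\supseteq PGP^\top$ for some permutation matrix $P$.
- If also $\|\hat G\|_0\le\|G\|_0$, then $v$ is disentangled.

### 2.2 Sufficient Influence for Markov Chains

For a Markov model, their Assumption 8 asks the single matrix $H(z,z)$ to span $\mathbb R_G^{d\times d}$. Untying the two states gives the following condition, which is also used by Li et al. (2026, Corollary 3.3).

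**Assumption 1 (Markov sufficient influence).** For every $y$, $\ \mathrm{span}\{H(y,z):z\in\mathbb R^d\}=\mathbb R^{d\times d}_G$.

This condition can hold for a superficial reason.

**Example 1 (Reparametrized autoregression).** Let $\sinh z^t=\frac12\sinh z^{t-1}+\varepsilon^t$, with $\sinh z^1$ and $\varepsilon^t$ standard Gaussian. Then $H=\frac12\mathrm{diag}(\cosh y_i\cosh z_i)$, so Assumption 1 holds with $G=I$. Yet every rotation of $\sinh z^t$ has the same dynamics.

A meaningful assumption should not depend on how each factor is parametrized. We therefore use a stronger one.

**Assumption 2 (Coordinate-free sufficient influence).** For every $y$ and all functions $w_{ij}:\mathbb R\to\mathbb R$ indexed by $(i,j)\in G$,
$$\sum_{(i,j)\in G}w_{ij}(z_j)H_{ij}(y,z)=0\ \text{ for all }z\quad\Longrightarrow\quad\text{all }w_{ij}\equiv0.$$

Constant weights give Assumption 1. An element-wise change of coordinates multiplies $H_{ij}$ by a nonvanishing function of $y_i$ and a nonvanishing function of $z_j$. Assumption 2 therefore implies Assumption 1 in *every* element-wise parametrization.

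## 3 Non-Identifiability via Rerooting

### 3.1 A First Insight: What a Counterexample Must Look Like

Call $v$ *quasi-linear* if $g(v(z))=L\hat g(z)+c$, where $L$ is invertible and $g,\hat g$ are element-wise with nonvanishing derivatives. This class contains Example 1 and the entanglement maps of the scalar exponential family theory. Assumption 2 eliminates all such entanglement.

**Proposition 1 (No quasi-linear counterexample).** *Let $\theta$ satisfy Assumption 2 with $G$ oriented. If $\hat\theta\sim_{\rm obs}\theta$, $\|\hat G\|_0\le\|G\|_0$ and $v$ is quasi-linear, then $v$ is disentangled.*

*Proof.* If $(a,b)\notin\hat G$, then (2) gives
$$\sum_{(i,j)\in G}\frac{L_{ia}L_{jb}}{g_i'(y_i)g_j'(z_j)}H_{ij}(y,z)=0\quad\text{for all }y,z.$$
By Assumption 2, $L_{ia}L_{jb}=0$ for all $(i,j)\in G$. Since $\det L\ne0$, we can relabel the learned factors so that the diagonal of $L$ has no zero. Then $G\subseteq\hat G$, and hence $G=\hat G$. If $L_{ia}\neq0$, the self-loop $(i,i)$ forces both $(a,i)$ and $(i,a)$ into $G$, so $a=i$. ∎

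Next, call a map *triangular* if its $i$th output depends only on its first $i$ inputs. Two nondegenerate acyclic models can differ only by processing a common set of variables in different orders.

**Proposition 2 (Acyclic models differ by an ordering).** *Let $\hat\theta\sim_{\rm obs}\theta$ with $G$ and $\hat G$ lower triangular. Suppose that for some $y_0$, no diagonal entry of $H(y_0,z)$ ever vanishes. Then $\hat\tau=P\tau\circ v$ for a permutation matrix $P$ and triangular diffeomorphisms $\tau,\hat\tau$ onto their images. If $P=I$, then $v$ is element-wise.*

*Proof.* The map $\ell(z)=\nabla_y\log p(y_0\mid z)$ is triangular with $\partial_i\ell_i\ne0$, so it is a diffeomorphism onto its image. Its counterpart $\hat\ell$ at $\hat y_0=v^{-1}(y_0)$ is also triangular. By (1), $\hat\ell=Dv(\hat y_0)^\top\ell\circ v+c$ for a constant $c$. Take the Bruhat decomposition $Dv(\hat y_0)^\top=\hat L^{-1}PL$, with $L,\hat L$ invertible and lower triangular. Set $\tau=L\ell$ and $\hat\tau=\hat L(\hat\ell-c)$.

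If $P=I$, then $v$ is triangular and carries one positive product density to another. For fixed earlier inputs, $v_i$ is then a monotone transport between the $i$th marginals. Its direction is constant by continuity, so it does not depend on those inputs. ∎

We thus look for variables that can be made independent in several orders, by maps that are not related quasi-linearly.

### 3.2 Pivot Coordinates on a Tree

Let $\mathcal T$ be a tree on $[d]$ with adjacency matrix $A$. Define
$$M(K)=\mathrm{diag}(K)-A,\qquad \Omega=\{K\in\mathbb R^d:M(K)\succ0\},\qquad \Gamma_i(K)=(M(K)^{-1})_{ii}.$$
Given a root $r$, let $\pi_r(i)$ be the neighbor of $i\ne r$ toward $r$. Let $\mathrm{An}_r(i)$ be the set of vertices on the path from $r$ to $i$, endpoints included. We drop the subscript when the root is clear. For $u\in(0,\infty)^d$, set
$$\Phi_r(u)=u_re_r+\sum_{i\ne r}\big(u_ie_i+u_i^{-1}e_{\pi(i)}\big). \tag{3}$$
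We call $u$ the *pivots* of $K=\Phi_r(u)$ for the root $r$.

**Lemma 1 (Pivots).** *The map $\Phi_r:(0,\infty)^d\to\Omega$ is a diffeomorphism with Jacobian determinant one, and $\det M(\Phi_r(u))=\prod_iu_i$. Moreover,*
$$\Gamma_r=\frac1{u_r},\qquad \Gamma_i=\frac1{u_i}+\frac{\Gamma_{\pi(i)}}{u_i^2}\quad(i\ne r). \tag{4}$$
*If $\hat u$ are the pivots of the same $K$ for a root $s$, with $\pi_r(i)=j$ and $\pi_s(j)=i$, then*
$$u_i=1/\Gamma_i+1/\hat u_j. \tag{5}$$

*Proof.* Perform Gaussian elimination on $M(K)$, treating children before parents. Eliminating $i$ with pivot $u_i$ subtracts $1/u_i$ from the diagonal entry of $\pi(i)$ and changes no other remaining entry. This inverts (3). The matrix is positive definite exactly when all pivots are positive, and its determinant is their product. In this order, $D\Phi_r$ is triangular with unit diagonal.

Since $\partial\log\det M/\partial K_i=\Gamma_i$, differentiating $\log\det M=\sum_i\log u_i$ in $u_i$ gives (4).

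Finally, the pivot of a vertex is determined by $K$ and by which neighbor is its parent. With root $i$, the vertex $i$ keeps the children it has under $r$ and gains the child $j$, whose pivot is $\hat u_j$. Its own pivot is then $1/\Gamma_i=u_i-1/\hat u_j$. ∎

By (4), $\Gamma_i$ depends only on the $u_j$ with $j\in\mathrm{An}(i)$, and is strictly decreasing in each. It decreases from $\infty$ to $0$ in $u_i$, with nonzero derivative. Hence $\Gamma:\Omega\to(0,\infty)^d$ is a diffeomorphism.

For $\lambda\in(0,\infty)^d$, consider the law
$$\nu_\lambda(dK)\propto\det M(K)\,e^{-\langle\lambda,K\rangle}\,dK\quad\text{on }\Omega .$$
By Lemma 1, in the coordinates $K=\Phi_r(e^y)$ its density is proportional to
$$\prod_{i=1}^d\exp\big(2y_i-\lambda_ie^{y_i}-\lambda_{\pi(i)}e^{-y_i}\big),\qquad\text{where }\lambda_{\pi(r)}:=0. \tag{6}$$
The pivots are therefore independent for every root. This is the Matsumoto–Yor property on trees (Massam and Wesołowski, 2004).

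Given a smooth function $\lambda:\Omega\to(0,\infty)^d$, define the process
$$K^1\sim\nu_{(1,\dots,1)},\qquad K^t\mid K^{<t}\sim\nu_{\lambda(K^{t-1})},\qquad x^t=\log\Gamma(K^t)+n^t. \tag{7}$$
Each root $r$ gives a Markov model of this process. Its factors are $z^t=\log\Phi_r^{-1}(K^t)$, and its decoder is the diffeomorphism $f_r(z)=\log\Gamma(\Phi_r(e^z))$ of $\mathbb R^d$. Its kernel $p_r$ is (6), with $\lambda$ evaluated at the previous state.

### 3.3 One Process with Exactly $d$ Representations

We now choose
$$\lambda_i(K)=1+\Gamma_i(K). \tag{8}$$
For *every* root, $\lambda_i$ then depends only on the pivots in $\mathrm{An}_r(i)$. So $p_r$ follows the oriented graph
$$G_r=\{(i,j):j\in\mathrm{An}_r(i)\}.$$
Write $\theta_r=(f_r,p_r,G_r)$. Proofs are given in Section 3.5.

**Theorem 1 (Every vertex can be the root cause).** *For every tree on $[d]$, the Markov models $\theta_1,\dots,\theta_d$ have the following properties.*

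1. **[Observational equivalence]** *$\theta_r\sim_{\rm obs}\theta_s$ for all $r,s$.*
2. **[Sufficient influence]** *Every $\theta_r$ satisfies Assumption 2.*
3. **[Entanglement]** *For $r\ne s$, the graphs $G_r$ and $G_s$ direct each edge of the path from $r$ to $s$ in opposite ways. For every vertex $i$ on this path, the $i$th output of $f_r^{-1}\circ f_s$ depends on at least two inputs.*

The next result shows that there is no further ambiguity, even among nonparametric, non-Markov models with arbitrary graphs.

**Theorem 2 (Exact equivalence class).** *Let $\hat\theta$ be any model with $\hat\theta\sim_{\rm obs}\theta_r$. Then there is a unique $s\in[d]$ such that $\hat f=f_s\circ g\circ P^\top$ for an element-wise diffeomorphism $g$ and a permutation matrix $P$. Moreover, $\hat G\supseteq PG_sP^\top$.*

The edge counts are
$$\|G_s\|_0=d+\sum_i\mathrm{dist}_{\mathcal T}(s,i).$$
The vertices minimizing this sum are the *centroids* of the tree. Theorems 1 and 2 thus give the following.

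**Corollary 1 (What sparsity selects).** *Whatever the true root $r$, the sparsest exact fits are the models $\theta_s$ with $s$ a centroid, up to permutation and element-wise maps. The constraint $\|\hat G\|_0\le\|G_r\|_0$ forces disentanglement if and only if $r$ is the unique centroid.*

**Remark 1 (Markov equivalence despite time order).** Rooting at $i$ in (6) shows that, given the past, $1/\Gamma_i^t$ is gamma distributed with shape $2$ and rate $1+\Gamma_i^{t-1}$. Each $\Gamma_i$ is therefore an autonomous chain and can serve as the source. In static causal discovery, the $d$ rootings of a tree form one Markov equivalence class (Verma and Pearl, 1990). Time order removes this kind of ambiguity for observed variables. Theorem 1 shows that it can return when the variables are latent.

**Example 2 (Triangular graphs).** For the path $1-2-\dots-d$, the graph $G_1$ is the full lower triangular graph. By reflection symmetry, $\theta_d$ has the *same* latent law and graph as $\theta_1$ once its labels are reversed, yet every factor is entangled. Even exact knowledge of $p$ and $G$ does not identify the decoder.

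For $d=3$, $G_1$ is the graph of the tree–robot–ball example of Lachapelle et al. (2026). It has six edges, while the sparsest fit has five and makes the middle vertex the source. For $d=10$, $G_1$ is the graph of their TimeNonDiag dataset. It has 55 edges, while the sparsest fit of our process has 35.

**Example 3 (Bounded degree).** For $d=2$ and root $1$,
$$H_{11}=e^{y_1-z_1},\quad H_{21}=e^{y_2-z_1-2z_2}-e^{-y_2-z_1},\quad H_{22}=e^{y_2-z_2}+2e^{y_2-z_1-2z_2}.$$
These three functions and the constant $1$ are linearly independent in $z$ for each $y$, and in $y$ for each $z$. Hence $m$ independent copies satisfy both Assumption 1 and its mirror image, in which $z$ is fixed and $y$ varies. The in-degrees are at most two. Rerooting the copies separately gives $2^m$ mutually entangled models with isomorphic graphs.

### 3.4 Spuriously Sparse Graphs

The first conclusion recalled in Section 2.1 says that no exact fit is sparser than the truth. For Markov chains, it fails by the largest possible order.

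**Theorem 3 (Optimal sparsity gap).** *For every $d\ge3$, there is a Markov model with the full lower triangular graph that satisfies Assumption 2 and is observationally equivalent to an entangled Markov model with $4d-6$ edges.*

*Conversely, if a Markov model satisfies Assumption 1 and every factor has a parent, then every equivalent model has at least $d$ edges.*

Among oriented graphs under Assumption 2, the worst ratio $\|G\|_0/\|\hat G\|_0$ therefore lies between $d/8$ and $(d+1)/2$.

### 3.5 Proofs of Theorems 1, 2 & 3

Fix a root, put $u=e^z$, and write $\partial_j=\partial/\partial u_j$. Suppose each $\lambda_i$ depends only on $u_{\mathrm{An}(i)}$. A *separable relation* among the $\lambda_i$ is an identity
$$\sum_iV_i\lambda_i\equiv0,\qquad V_i=\sum_{j\in\mathrm{An}(i)}\omega_{ij}(u_j)\,\partial_j,$$
with arbitrary univariate functions $\omega_{ij}$. It is *trivial* if all $\omega_{ij}$ vanish.

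**Lemma 2.** *If every separable relation among the $\lambda_i$ is trivial, then the kernel (6) satisfies Assumption 2 with the graph $G_r$.*

*Proof.* From (6), $H_{ij}=u_j\big(-e^{y_i}\partial_j\lambda_i+e^{-y_i}\partial_j\lambda_{\pi(i)}\big)$. Fix $y$. The identity $\sum w_{ij}H_{ij}\equiv0$ is then a separable relation with
$$\omega_{ij}=u_j\Big(-e^{y_i}w_{ij}+\sum_{c:\,\pi(c)=i}e^{-y_c}w_{cj}\Big),\qquad j\in\mathrm{An}(i).$$
All $\omega_{ij}$ vanish. By induction from the leaves toward the root, so do all $w_{ij}$. ∎

**Lemma 3.** *Let $S$ be the vertex set of a subtree containing $r$. Every separable relation $\sum_{i\in S}V_i\Gamma_i\equiv0$ is trivial.*

*Proof.* We use induction on $|S|$. For $S=\{r\}$, the relation reads $\omega_{rr}(u_r)/u_r^2=0$.

Otherwise, choose $i\in S\setminus\{r\}$ with no child in $S$. Put
$$t=\Gamma_{\pi(i)},\qquad Q=V_i\Gamma_{\pi(i)},\qquad R=\sum_{l\in S\setminus\{i\}}V_l\Gamma_l .$$
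None of these depends on $u_i$. By (4), the relation becomes
$$\omega_{ii}(u_i)\,(1+2t/u_i)=Q+Ru_i^2 .$$
Evaluate this at two settings of the other variables that give different values of $t$. It follows that both $\omega_{ii}(u_i)$ and $\omega_{ii}(u_i)/u_i$ lie in $\mathrm{span}\{1,u_i^2\}$. Since $1,u_i,u_i^2,u_i^3$ are linearly independent, $\omega_{ii}\equiv0$.

Consequently $Q\equiv0$ and $R\equiv0$. Both are separable relations on $S\setminus\{i\}$, so both are trivial. ∎

**Proof of Theorem 1.** All the models describe the process (7), which gives the first claim. The second follows from Lemmas 2 and 3.

For the third, the reversal of edges is immediate from the definition of $G_r$. Let $u$ and $\hat u$ be the pivots for $r$ and $s$. The pivot $u_r=1/\Gamma_r$ is strictly increasing in each $\hat u_l$ with $l\in\mathrm{An}_s(r)$, and there are at least two such $l$. For any other vertex $i$ on the path, (5) applies with $j=\pi_r(i)\notin\mathrm{An}_s(i)$. It shows that $u_i$ depends on both $\hat u_i$ and $\hat u_j$. ∎

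Theorem 2 rests on the following rigidity statement, proved in Appendix A.

**Lemma 4 (Only pivots are independent).** *Let $\Psi:\mathbb R^d\to\Omega$ be a diffeomorphism. Suppose that for $d+1$ affinely independent values of $\lambda$, the pullback of $\nu_\lambda$ by $\Psi$ has a product density with positive $C^2$ factors. Then $\log\Phi_s^{-1}\circ\Psi$ is a permutation composed with an element-wise map, for some vertex $s$.*

**Proof of Theorem 2.** Let $v=f_r^{-1}\circ\hat f$ and $\Psi=\Phi_r\circ\exp\circ\,v$, so that $\hat f=\log\Gamma\circ\Psi$. By (1), $\hat p(\cdot\mid z)$ is the pullback of $\nu_\lambda$ with $\lambda=1+\Gamma(\Psi(z))$. As $z$ varies, $\lambda$ covers $(1,\infty)^d$. Lemma 4 gives $\hat f=f_s\circ g\circ P^\top$, and $s$ is unique by Theorem 1.

By Assumption 2, no entry of the Hessian of $\theta_s$ indexed by $G_s$ vanishes identically. Applying (2) to $\theta_s$ and $\hat\theta$ gives $\hat G\supseteq PG_sP^\top$. ∎

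**Proof of Theorem 3.** Take the path $1-2-\dots-d$. Let $u$ and $\hat u$ be the pivots for the roots $1$ and $d$. In (7), replace (8) by
$$\lambda_1=\Gamma_1,\qquad\lambda_2=\Gamma_2,\qquad\lambda_i=\frac1{\hat u_{i-1}}=\frac1{1/\Gamma_{i-1}+1/u_i}\quad(i\ge3),$$
where the last equality is (5). Each $\lambda_i$ is a function of $u_1,\dots,u_i$, so the model rooted at $1$ follows the lower triangular graph.

*Edge count.* In the model rooted at $d$, mechanism $i$ involves $\lambda_i$ and $\lambda_{i+1}$, with $\lambda_{d+1}=0$. Also, $\Gamma_i$ is a function of $\hat u_i,\dots,\hat u_d$. Mechanisms $1$ and $2$ thus have $d$ and $d-1$ parents. Each mechanism $3\le i<d$ has the two parents $i-1$ and $i$, and mechanism $d$ has one parent. The total is $4d-6$. The entanglement map is that of Theorem 1.

*Sufficient influence.* Consider a separable relation $\sum_{i\le m}V_i\lambda_i\equiv0$ with $m\ge3$. We show that $V_m=0$. Descending to $m=2$ and applying Lemmas 3 and 2 then gives Assumption 2.

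Put $q=1/u_m$, $E=1/\Gamma_{m-1}$ and $R=\sum_{i<m}V_i\lambda_i$. Put also $\chi(q)=V_mq=-q^2\omega_{mm}(1/q)$. Since $\lambda_m=1/(E+q)$, the relation reads
$$\chi(q)+V_mE=R\,(E+q)^2 .$$
None of $E$, $V_mE$ and $R$ depends on $q$. So $\chi$ is a polynomial whose coefficients of $q^2$ and $q$ are $R$ and $2RE$. As $\chi$ depends on $q$ alone, both are constants. Since $E$ is not constant, $R=0$. Hence $\chi\equiv-c$ and $V_mE\equiv c$ for a constant $c$.

The last identity says that $V_m\Gamma_{m-1}=-c\,\Gamma_{m-1}^2$. With $t=\Gamma_{m-2}$, equation (4) turns it into
$$\omega_{m,m-1}(u_{m-1})\Big(1+\frac{2t}{u_{m-1}}\Big)-V_mt=c\Big(1+\frac t{u_{m-1}}\Big)^2 .$$
Subtract this equation at $u_{m-1}=2$ from the one at $u_{m-1}=1$. The term $V_mt$ cancels, leaving a polynomial identity in $t\in(0,\infty)$. Its left side is affine, and the coefficient of $t^2$ on the right is $3c/4$. So $c=0$. Therefore $\omega_{mm}\equiv0$ and $V_m\Gamma_{m-1}\equiv0$, and Lemma 3 gives $V_m=0$.

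*Converse.* Suppose a row of $\hat G$ is empty. By (2), there are $y$ and $\alpha\ne0$ with $\alpha^\top H(y,z)=0$ for all $z$. By Assumption 1, $\alpha^\top e_ie_j^\top=0$ for all $(i,j)\in G$. Every $i$ has a parent, so $\alpha=0$, a contradiction. ∎

## 4 Consequences for Exponential Families

Theorem 5 of Lachapelle et al. (2026) applies when *both* models lie in one exponential family with a scalar sufficient statistic. The models of Theorem 1 also share an exponential family, but with the two-dimensional statistic $(e^y,e^{-y})$. We now show that it is not enough for the ground truth alone to have a scalar statistic.

For the statistic $y\mapsto y$ and natural parameter $\alpha(z)$, their conditions on the ground truth are that the range of $\alpha$ affinely spans $\mathbb R^d$ and that the matrices $D\alpha(z)$ span $\mathbb R^{d\times d}_G$ (their Assumptions 10 and 11).

**Proposition 3 (The learned model must be restricted).** *For every $d\ge2$, there is a ground truth with the full lower triangular graph that satisfies these conditions and is observationally equivalent to an entangled Markov model with the same number of edges.*

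*Proof.* Let $u=e^z$ and $S_i=u_1+\dots+u_i$, with $S_0=0$. Draw the next $u_i$ independently from gamma laws with rate one and shapes $\alpha_i=S_i^2-S_{i-1}^2$. At $t=1$, take all shapes equal to one. The mechanisms are proportional to $\exp(\alpha_iy_i-e^{y_i})$, and $\alpha$ ranges over $(0,\infty)^d$.

The vector $\alpha$ is an invertible lower triangular transform of $(S_i^2)_i$. For the span condition, it therefore suffices that the functions $\partial S_i^2/\partial z_j=2u_jS_i$, $j\le i$, be linearly independent. A dependence has the form $\sum_iL_iS_i=0$, with $L_i$ a linear form in $u_1,\dots,u_i$. For the largest $i$ with $L_i\ne0$, the term $L_iS_i$ would be the only one involving $u_i$, which is impossible.

Now let $b_i=S_i/S_{i+1}$ for $i<d$, and $b_d=S_d$. By the classical beta–gamma independence (see Lukacs, 1955), the next values of the $b_i$ are independent. Their laws are $\mathrm{Beta}(S_i^2,S_{i+1}^2-S_i^2)$ for $i<d$ and $\mathrm{Gamma}(S_d^2,1)$ for $i=d$. The initial values are independent for the same reason.

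Since $S_i=b_i\cdots b_d$, the factors $(\mathrm{logit}\,b_1,\dots,\mathrm{logit}\,b_{d-1},\log b_d)$ follow the upper triangular graph. They are entangled because $u_1=b_1\cdots b_d$. ∎

## 5 Related Work

**Mechanism sparsity.** The principle and its graphical criterion are due to Lachapelle et al. (2022), and its nonparametric theory to Lachapelle et al. (2026). The proof of Proposition 1 adapts their argument. Baumgartner et al. (2026) apply the principle to the parameters of dynamical systems. Li et al. (2026) treat nonparametric Markov chains under Assumption 1 and its mirror image, and identify which factors have parents and which have children. Example 3 shows that these two span conditions, even with a minimal number of edges in each pair, cannot give the factors themselves.

**Markov chains without sparsity.** Hyvärinen and Morioka (2017) identify mutually independent time series that are not quasi-Gaussian. Yao et al. (2022) allow general graphs when $2d$ functions built from second and third derivatives of the log density are linearly independent. Khemakhem et al. (2020) give related conditions for exponential families, and note the Gaussian rotation ambiguity underlying Example 1. In Theorems 1–3, those $2d$ functions lie in the span of the $d$ gradients $\nabla\lambda_i$, so there is no conflict. Ahuja et al. (2022) show that known dynamics identify the decoder up to their equivariances. Example 2 exhibits a nonlinear equivariance that survives sufficient influence.

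**Independence-preserving maps.** Massam and Wesołowski (2004) introduced the pivot maps and the tree laws used here, and characterized these laws by independence of the pivots. Analogous tree models appear in Piliszek and Wesołowski (2016) and Gyotoku et al. (2026). These characterizations fix the maps and determine the laws, whereas Lemma 4 fixes the laws and determines all the maps. Its first step, the additivity of log density ratios, is standard in nonlinear ICA. That step also underlies the link with planar web geometry found by Gyotoku (2026).

## 6 Conclusion

The exclusion of Markov chains from the nonparametric theory of mechanism sparsity reflects a real obstruction. Once the past and present states are untied, sufficient influence no longer determines the factors, the direction of edges or the order of magnitude of their number, even in coordinate-free form. In the tree examples, the ambiguity is exactly the choice of a root.

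These examples are specially structured, and we do not claim that typical Markov chains are unidentifiable. They show that a general theorem needs an additional hypothesis, such as a parametric restriction, higher-order variability or auxiliary variables. We leave open the characterization of the graphs for which Assumption 2 does suffice.

## Appendix A. Proof of Lemma 4

Root the tree at vertex $d$, and let $\pi$ and $\mathrm{An}$ refer to this root. We show that $\Psi$ is a sum of $d$ curves. Of these, $d-1$ lie along the boundary of $\Omega$ and correspond to the edges of the tree. The remaining curve selects the root $s$.

**Step 1: $\Psi$ is a sum of curves.** The pullback density is proportional to $\rho\,e^{-\langle\lambda,\Psi\rangle}$, where $\rho=\det M(\Psi)\,|\det D\Psi|$. Taking ratios for two values of $\lambda$ shows that $\langle\lambda-\lambda',\Psi\rangle$ is a sum of univariate $C^2$ functions. The differences $\lambda-\lambda'$ span $\mathbb R^d$, so
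$$\Psi(b)=\gamma_1(b_1)+\dots+\gamma_d(b_d)$$
for $C^2$ curves $\gamma_j$ with linearly independent tangents. It follows that $\rho$ is a product of positive univariate functions.

**Step 2: $d-1$ of the curves sweep part of the boundary.** Since $\Omega\subseteq(0,\infty)^d$, every coordinate of every $\gamma_j$ is bounded below. The function $\sum_iK_i$ has no minimum on the open set $\Omega$. So for some curve, say $\gamma:=\gamma_d$, the sum of the coordinates has no minimum.

A minimizing sequence $t_k$ satisfies $|t_k|\to\infty$, and $\gamma(t_k)$ is bounded. After passing to a subsequence and moving a constant into $\gamma_1$, we have $\gamma(t_k)\to0$. For $b\in\mathbb R^{d-1}$, put
$$B(b)=\sum_{j<d}\gamma_j(b_j)=\lim_k\Psi(b,t_k).$$
This point lies in the closure of $\Omega$. It is not in $\Omega$, because $\Psi^{-1}$ is continuous and $|t_k|\to\infty$. Thus $B(b)\in\partial\Omega$.

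For $K\in\partial\Omega$, the matrix $M(K)$ is positive semidefinite and singular. By the Perron–Frobenius theorem, its kernel is spanned by a positive vector $h$, which we normalize by $h_d=1$. With $u_i=h_{\pi(i)}/h_i$ for $i<d$, the equation $M(K)h=0$ reads
$$K=\beta(u):=\sum_{i<d}\big(u_ie_i+u_i^{-1}e_{\pi(i)}\big).$$
Conversely, $\beta(u)\in\partial\Omega$ for every $u\in(0,\infty)^{d-1}$, as one sees by letting the root pivot tend to zero in Lemma 1.

Elimination recovers $u$ from $\beta(u)$ by rational functions. So $B(b)=\beta(u(b))$ with $u(\cdot)$ of class $C^2$. Since $DB$ has rank $d-1$, the map $u(\cdot)$ is a local diffeomorphism.

The vectors $\partial_i\beta=e_i-u_i^{-2}e_{\pi(i)}$ are linearly independent and orthogonal to the vector $N$ with entries
$$N_i=h_i^2=\prod_{l\in\mathrm{An}(i)\setminus\{d\}}u_l^{-2}.$$
The map $u\mapsto N$ is a diffeomorphism onto $\{N>0:N_d=1\}$.

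**Step 3: each boundary curve follows one edge.** Fix $j<d$ and a value of $b_j$. Put $\xi=\gamma_j'(b_j)$ and $\eta=\gamma_j''(b_j)$, and let a dot denote $\partial/\partial b_j$. Differentiating $B=\beta(u)$ once and twice gives
$$\xi=\sum_{i<d}\dot u_i\,\partial_i\beta,\qquad\langle N,\xi\rangle=0,\qquad\langle N,\eta\rangle=2\sum_{i<d}\dot u_i^2\,u_i^{-3}N_{\pi(i)} .$$
Define the linear forms $F_i(N)=\sum_{l:\,i\in\mathrm{An}(l)}\xi_lN_l$. Edges inside the subtree below $i$ contribute zero to this sum, so $F_i(N)=N_i\dot u_i$. Using $u_i^2=N_{\pi(i)}/N_i$, we obtain
$$\langle N,\eta\rangle=2\sum_{i<d}\frac{F_i(N)^2}{\sqrt{N_iN_{\pi(i)}}}. \tag{9}$$

Both sides are homogeneous of degree one in $N$. Vary the other $d-2$ coordinates of $b$, and rescale $N$. The vectors $\xi$ and $\eta$ stay fixed, while $N$ covers an open subset of the hyperplane $\xi^\perp$. Hence (9) holds on a nonempty, convex, relatively open set $O\subseteq\xi^\perp\cap(0,\infty)^d$.

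Each summand in (9) is convex. Indeed, $(F,a)\mapsto F^2/a$ is convex and nonincreasing in $a>0$, and the geometric mean is concave. The sum is linear, so each summand is affine on $O$.

Since $\dot u\ne0$, some $F_i$ is not identically zero on $\xi^\perp$. For this $i$, we get a polynomial identity $F_i^4=\ell^2N_iN_{\pi(i)}$ on $\xi^\perp$, with $\ell$ affine. By unique factorization, the nonzero linear forms $N_i$ and $N_{\pi(i)}$ on $\xi^\perp$ are both proportional to $F_i$, and hence to each other. This means that $\xi$ is supported on $\{i,\pi(i)\}$. Being orthogonal to $N$, it is a multiple of $\partial_i\beta$.

Each column of the invertible matrix $Du(b)$ therefore has exactly one nonzero entry. By continuity, its position does not depend on $b$. So $b\mapsto u$ is a permutation composed with an element-wise map onto an open box $U$. We may use $(u,t)\in U\times\mathbb R$ as coordinates, and then
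$$\Psi=\beta(u)+\gamma(t).$$

**Step 4: the last curve is straight.** Define the Laurent polynomials in $u$
$$D_t(u)=\det M(\beta(u)+\gamma(t)),\qquad J_t(u)=\langle N(u),\gamma'(t)\rangle .$$
The Jacobian determinant of $\Psi$ in these coordinates is $\pm J_t$. Indeed, as a function of its last column it is linear, vanishes on $N^\perp$ and equals $\pm1$ at $e_d$. In particular, $J_t$ has constant sign on $U\times\mathbb R$.

Since $\rho$ is a product, $D_tJ_t=c(t)D_0J_0$ with $c(t)\ne0$. This holds on $U$, and hence as an identity of Laurent polynomials.

After multiplication by a fixed monomial, $D_t$ and $J_t$ are polynomials dividing one fixed nonzero polynomial. That polynomial has finitely many divisors up to scalars. The coefficients of $D_t$ and $J_t$ are continuous in $t$, so
$$D_t\in\mathbb R D_0\quad\text{and}\quad J_t\in\mathbb R J_0\qquad\text{for all }t.$$
The $N_i(u)$ are distinct monomials, so $\gamma'(t)$ is a multiple of $\zeta:=\gamma'(0)$. Because $\gamma(t_k)\to0$, we get $\gamma(t)=\varphi(t)\zeta$, with $\varphi'\neq0$.

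**Step 5: its direction is a coordinate axis.** For $S\subseteq[d]$, let $\Delta_S(u)$ be the principal minor of $M(\beta(u))$ obtained by deleting $S$, with $\Delta_{[d]}=1$. We have $\Delta_\emptyset=0$. For positive $u$ and nonempty $S$, we have $\Delta_S(u)>0$, because the kernel vector $h$ has no zero entry. Expanding the determinant gives
$$D_t=\sum_{m\ge1}\varphi(t)^mC_m,\qquad C_m=\sum_{|S|=m}\Delta_S\prod_{i\in S}\zeta_i .$$
Since $\varphi$ takes infinitely many values, every $C_m$ is a scalar multiple of $D_0$. The adjugate of $M(\beta(u))$ is $\Delta_{\{d\}}hh^\top$, so $C_1=\Delta_{\{d\}}\langle N,\zeta\rangle\not\equiv0$. Every $C_m$ is therefore a scalar multiple of $C_1$.

Let $m^*$ be the number of nonzero entries of $\zeta$. Then $C_{m^*}$ is a nonzero multiple of a single minor, so it has no zero at positive $u$. The same then holds for $C_1$. Thus $\langle N,\zeta\rangle\ne0$ for every positive $N$, and the nonzero entries of $\zeta$ share a sign.

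If $m^*\ge2$, it follows that $C_2>0$ at positive $u$, so $C_2$ is a nonzero multiple of $C_1$. We rule this out by parity. A tree is bipartite, so $M(-K)$ is conjugate to $-M(K)$ by a diagonal sign matrix. Since $\beta(-u)=-\beta(u)$, this gives
$$C_m(-u)=(-1)^{d-m}C_m(u).$$
The nonzero Laurent polynomials $C_1$ and $C_2$ would have opposite parities, and so cannot be proportional. Hence $m^*=1$.

After rescaling $\varphi$, we have $\Psi=\beta(u)+\varphi(t)e_s$ for some vertex $s$. Moreover $\varphi>0$, since $\det M(\Psi)=\varphi\,\Delta_{\{s\}}>0$. Compare this expression with (3) for the root $s$. The pivot at $s$ is $\varphi(t)$. The edge $\{i,\pi(i)\}$ contributes the pivot $u_i$ if rerooting keeps its direction, and $1/u_i$ otherwise. Each pivot is thus a function of a single, distinct input of $\Psi$. ∎
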